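# Secure Computation of Randomized Functions: The Worst Case for Each Input Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-user computation over finite alphabets in the one-message model of Data and Prabhakaran. The inputs are i.i.d. according to $p_{XY}$, and Alice sends one message. An honest-but-curious Bob must sample a randomized function of both inputs and learn nothing else about hers. Earlier work asks whether a given function is securely computable. We fix $p_{XY}$ and ask how insecure the *worst* function is. (i) For every $p_{XY}$ and every block-length $n$, we determine the worst-case simulation error up to an absolute constant factor. The answer is a minimum over random forests in the support graph of $p_{XY}$. (ii) A similar formula gives the worst-case leakage rate up to a logarithmic factor. The bounds in (ii) also hold, with no privacy requirement, for the largest extra rate Alice needs because she does not know Bob's input. All the lower bounds are attained by deterministic functions. For a noisy typewriter on $\ell$ letters, the worst-case error is $\Theta(\min\{1,\sqrt n/\ell\})$ and the worst-case leakage is $\Theta(\ell^{-2})$.

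## I. Introduction

In two-user secure computation, users who do not trust each other evaluate a function of their data while disclosing only what the output discloses. The problem was first studied under computational assumptions [1]. Without such assumptions many functions are impossible to compute securely. Kushilevitz [2] and Beaver [3] identified the feasible deterministic functions, and Kilian [4] the feasible randomized functions with a single output.

Data [5] placed a distribution on the inputs and characterized feasibility, for any support, when privacy is required against both users. Data and Prabhakaran [6] considered one message from Alice, with privacy only against Bob or with no privacy, and found the optimal rates. They described the securely computable functions explicitly when $p_{XY}$ has full support. Data, Kurri, Ravi, and Prabhakaran [7] added interaction and common randomness, and showed that shrinking the support preserves feasibility. These results treat one function at a time, and their feasibility statements have yes-or-no answers.

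In this paper we ask how much security the input distribution provides by itself. Given $p_{XY}$, how accurately can *every* function be computed securely, and for how many instances? Correlation can help Alice even when she is never sure of Bob's input. Suppose $X$ is uniform on $\mathbb Z_\ell$, and $Y$ is $X$ or $X+1$ with equal probability. We show that $\Theta(\ell^2)$ instances of any function can then be computed with small constant error, and that this order cannot be improved.

In general the answer depends on the cycles of the bipartite graph of possible input pairs. We obtain the worst-case error up to absolute constants, for all finite input distributions and all block-lengths. In the asymptotic setting of [6], we obtain the worst-case leakage up to a logarithmic factor. We are not aware of earlier estimates of either quantity. Cycles in the support appear in the work of Kuzuoka and Watanabe [8] on a different computing problem. Lossy coding is known to suffer no rate loss for erased side information [9] and for the Z-channel [10], and both supports are trees.

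Several of our techniques come from parallel repetition. Gaining a factor $\sqrt n$ through the Hellinger distance is Raz's idea for the odd-cycle game [11]; it was developed in [12], and in [13] with a sinusoidal profile. To use it on an arbitrary graph we repeatedly remove long paths, as in [14], [15]. Our converse adapts the argument of Dinur and Steurer [16] for few repetitions, with a potential that measures both privacy and decodability. Its hard functions come from a counting argument that reduces clusterings to cuts, as in [17].

Section II contains the definitions and theorems. Sections III and IV prove the two theorems on privacy. Supporting claims and the theorem without privacy are proved in the appendices.

**Notation.** Logarithms are natural. We write $\|u\|_1=\sum_\omega|u(\omega)|$, $d_{TV}(P,Q)=\frac12\|P-Q\|_1$, and $\mathrm{BC}(P,Q)=\sum_\omega\sqrt{P(\omega)Q(\omega)}$. Recall that $\mathrm{BC}$ is multiplicative over products and that $d_{TV}\le\sqrt{2(1-\mathrm{BC})}$. For a vector $q$ indexed by edges and a set $H$ of edges, $q(H)=\sum_{e\in H}q_e$.

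## II. Problem Definition and Statements of Results

A problem is a pair $(p_{XY},p_{Z|XY})$ on finite alphabets. We discard input letters of probability zero. Alice has $X^n$ and Bob has $Y^n$, and the target triples $(X_i,Y_i,Z_i)$ are i.i.d. A *code* consists of a stochastic encoder $p_{M|X^n}$ and a stochastic decoder $p_{\hat Z^n|MY^n}$. The alphabet of $M$ may be any finite set. Throughout, $p_{XY}$ is fixed, and suprema range over all finite $\mathcal Z$ and all $p_{Z|XY}$.

The *support graph* $G$ has vertex set $\mathcal X\sqcup\mathcal Y$ and edge set $E=\{(x,y):p_{XY}(x,y)>0\}$. Let $E_y$ be the set of edges at $y$.

**Definition 1.** A *forest* is an acyclic subset of $E$. A forest $F$ is *strong* if $F\cup E_y$ is a forest for every $y\in\mathcal Y$. Let $\mathcal Q$ be the set of vectors $q=(\Pr[e\notin F])_{e\in E}$, where $F$ is a random forest with any distribution. Let $\mathcal Q^*\subseteq\mathcal Q$ be the corresponding set for strong forests. Define
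$$
\rho_n=\min_{q\in\mathcal Q}\ \mathbb E\Big(\sum_{i=1}^n q_{X_iY_i}^2\Big)^{1/2},\qquad \tau=\min_{q\in\mathcal Q^*}\ \mathbb E\,q_{XY}^2 .
$$

Both are minima of convex functions over polytopes. Both vanish exactly when $G$ has no cycle.

### A. Computation With Privacy

At a fixed block-length we use the usual simulation-based measure, which accounts for correctness and privacy together.

**Definition 2.** A *simulator* is a channel that produces $\tilde M$ from $(Y^n,Z^n)$. The *security error* is
$$
\varepsilon_n(p_{Z|XY})=\inf\ d_{TV}\big(p_{X^nY^nM\hat Z^n},\ p_{X^nY^n\tilde MZ^n}\big),
$$
where the infimum is over codes and simulators. Let $\varepsilon_n^*=\sup\varepsilon_n(p_{Z|XY})$.

Our main result is the following.

**Theorem 1.** *For every $p_{XY}$ and every $n\ge1$,*
$$
\frac{\min\{1,\rho_n\}}{16000}\ \le\ \varepsilon_n^*\ \le\ \min\{1,3\pi\rho_n\}.
$$
*The lower bound holds for some deterministic Boolean function, which may depend on $p_{XY}$ and $n$.*

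Theorem 1 is proved in Section III. For the asymptotic problem we keep the correctness condition of [6] and measure the violation of its privacy condition.

**Definition 3.** A leakage $\lambda$ is *achievable* if, for every $\epsilon>0$, there is a code of some block-length $n$ with
$$
d_{TV}(p_{X^nY^n\hat Z^n},p_{X^nY^nZ^n})\le\epsilon,\qquad I(M;X^n|Y^n,\hat Z^n)\le n(\lambda+\epsilon).
$$
Let $L(p_{Z|XY})$ be the infimum of achievable leakages, and let $L^*=\sup L(p_{Z|XY})$.

**Lemma 1.** *$L(p_{Z|XY})=\min I(U;X|Y,Z)$, where the minimum is over finite $U$ with $U-X-Y$ and $Z-(U,Y)-X$.*

This is a routine variant of the single-letterization in [6], and we prove it in Appendix B. By [6, Lemma 1], $L=0$ is therefore equivalent to secure computability in the sense of that paper.

**Theorem 2.** *Let $\delta=\min_{(x,y)\in E}p_{X|Y}(x|y)$. For every $p_{XY}$,*
$$
\frac{\tau}{16000}\ \le\ L^*\ \le\ 260\,\tau\Big(3+\ln\min\Big\{\frac1\delta,\frac{|\mathcal X|}{\tau}\Big\}\Big).
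$$
*The lower bound holds for some deterministic function.*

Theorem 2 is proved in Section IV. We have not optimized the constants.

**Remark 1.** The quantity $\rho_1$ is the probability mass outside a maximum-weight forest of $G$. In general $\sqrt n\,\rho_1\le\rho_n\le n\rho_1$. The next two remarks show that both kinds of growth occur.

**Remark 2.** For the noisy typewriter of Section I with $\ell\ge2$, the graph $G$ is a cycle with $2\ell$ edges. By convexity and symmetry, a constant $q$ is optimal. A forest must omit one edge and a strong forest must omit two, and these numbers suffice. Thus $\rho_n=\sqrt n/(2\ell)$ and $\tau=\ell^{-2}$. Since $\delta=1/2$,
$$
\varepsilon_n^*=\Theta(\min\{1,\sqrt n/\ell\}),\qquad L^*=\Theta(\ell^{-2}).
$$

**Remark 3.** Let $X,Y$ be binary with full support, and let $p_{\min}$ be the least probability of an input pair. Omitting the rarest edge gives $\rho_n\le np_{\min}$. Every $q\in\mathcal Q$ has a coordinate that is at least $1/4$, so $\rho_n\ge\frac14(1-(1-p_{\min})^n)$. Hence $\varepsilon_n^*=\Theta(\min\{1,np_{\min}\})$.

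Here a forest is strong exactly when it omits an edge at each $y$. This gives $\tau=\mathbb E\,\mathrm{Var}(X|Y)$, which need not vanish with $p_{\min}$. The two theorems use different polytopes because a rare input pair can be ignored in a short block but not asymptotically.

The logarithm in Theorem 2 cannot be removed. Take $X\sim\mathrm{Ber}(\delta)$, an independent uniform bit $Y$, and $Z=X\wedge Y$. Every admissible $U$ determines $X$, so $L=H(X)/2$, whereas $\tau=\delta(1-\delta)$.

### B. Computation Without Privacy

By [6, Theorem 2], the optimal rate under the correctness condition alone is
$$
R_{NS}=\min_{U-X-Y,\ \ Z-(U,Y)-X} I(X,Z;U|Y).
$$
Apply the same theorem with $(X,Y)$ as Alice's input. If she also knows $Y^n$, the optimal rate is
$$
R_0=\min_{Z-(U,Y)-X}I(X,Z;U|Y).
$$

**Theorem 3.** *For every $p_{XY}$,*
$$
\frac{\tau}{16000}\le\sup\,(R_{NS}-R_0)\le L^*.
$$
*The lower bound holds for some deterministic function.*

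The proof is in Appendix D. For deterministic functions, $R_{NS}$ is the conditional graph entropy of Orlitsky and Roche [18] and $R_0=H(Z|Y)$. So the bounds of Theorem 2 also apply to the largest gap between these two quantities.

## III. Proof of Theorem 1

**Achievability:** We begin with a code that is perfectly secure whenever the input pair lies in a given forest $F$.

For a vertex $v$, define a random table $T_{F,v}\in\mathcal Z^{\mathcal Y}$ with independent entries. Suppose $y'\ne v$ lies in the same component of $F$ as $v$. Let $x'$ be the neighbour of $y'$ on the path to $v$, and draw entry $y'$ from $p_{Z|XY}(\cdot|x',y')$. Set all other entries to a fixed symbol.

On input $x$, Alice sends $T_{F,x}$. On input $y$, Bob outputs entry $y$. On input $(y,z)$, the simulator draws $T_{F,y}$ and overwrites entry $y$ with $z$. We call this the *table code* for $F$.

**Claim 1.** *If $(x,y)\in F$, then the pair (message, output) has the same law in the table code as in its simulation.*

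*Proof.* Entry $y$ of $T_{F,x}$ has law $p_{Z|XY}(\cdot|x,y)$. For any other $y'$ in the same component, the paths from $y'$ to $x$ and to $y$ start with the same edge. So all other entries have the same law in $T_{F,x}$ and $T_{F,y}$. ∎

Alice will choose the forest at random, with a law that depends on her input. She should rarely omit the edge $(x,y)$, and the law should change slowly along $G$ so that Bob can simulate it. The next claim, proved in Appendix C, provides both properties.

**Claim 2.** *For every $q\in\mathcal Q$, there are finitely many forests $F_\omega$ and, for each vertex $v$, a p.m.f. $P_v$ on their indices, such that every edge $e=(x,y)$ satisfies*
$$
\sum_{\omega:\,e\in F_\omega}\sqrt{P_x(\omega)P_y(\omega)}\ \ge\ 1-\tfrac92\pi^2q_e^2. \tag{1}
$$

Let $q$ attain $\rho_n$. Independently in each coordinate, Alice draws $\omega\sim P_{x_i}$, sends it, and runs the table code for $F_\omega$. The simulator draws $\omega\sim P_{y_i}$ and simulates that code.

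Fix $(x^n,y^n)$. Let $B_i\in[0,1]$ be the coefficient $\mathrm{BC}$ between the real and simulated laws of message and output in coordinate $i$. By Claim 1 and (1), $1-B_i\le\frac92\pi^2q_{x_iy_i}^2$. The distance between the two product laws is therefore at most
$$
\Big(2\big(1-\prod_iB_i\big)\Big)^{1/2}\le\Big(2\sum_i(1-B_i)\Big)^{1/2}\le3\pi\Big(\sum_iq_{x_iy_i}^2\Big)^{1/2}.
$$
Averaging over the inputs gives $\varepsilon_n^*\le3\pi\rho_n$.

**Converse:** We first choose a function that is hard for a single instance. We then show that each further instance adds to the error.

Let $f:E\to\mathcal Z$ be deterministic. A *labeling* gives a label $a(x)$ to each $x$ and a label $b(y,z)$ to each $(y,z)$, with $b(y,\cdot)$ injective for every $y$. It *violates* the edge $(x,y)$ if $a(x)\ne b(y,f(x,y))$. It is *proper* if $a(x)\ne a(x')$ whenever $f(x,y)\ne f(x',y)$ for some common neighbour $y$. The *violation vector* of a random labeling is $r=(\Pr[e\text{ is violated}])_{e\in E}$.

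One may think of $a$ as an encoder and $b$ as a simulator. A labeling with no violations corresponds to the partition in [5, Theorem 1]. The following claim is proved in Appendix C. Part (b) is used in Section IV.

**Claim 3.** *Let $\Psi:\mathbb R_+^E\to\mathbb R$ be convex, differentiable, and nondecreasing in each coordinate.*

*(a) There is a Boolean $f$ such that $\Psi(88r)\ge\min_{\mathcal Q}\Psi$ for the violation vector $r$ of every random labeling.*

*(b) There is a deterministic $f$ such that $\Psi(89r)\ge\min_{\mathcal Q^*}\Psi$ for the violation vector $r$ of every random proper labeling.*

Fix a Boolean $f$, and let $Z_i=f(X_i,Y_i)$. For a deterministic encoder $A$ on $\mathcal X^k$, put $\mu(m|y^k,z^k)=\Pr[A(X^k)=m\mid y^k,z^k]$ and
$$
\alpha(A)=1-\mathbb E\sum_m\mu(m|Y^k,Z^k)^2,\qquad
\beta(A)=1-\sum_{m,y^k}\max_{z^k}\ p(y^k,z^k)\,\mu(m|y^k,z^k).
$$
Thus $\alpha$ measures how far the message is from being determined by Bob's input and output, and $\beta$ is the least probability of a decoding error. Let
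$$
\eta_k=\min_A\,[\alpha(A)+\beta(A)].
$$
Note that $\eta_0=0$.

We first show that
$$
\eta_n\le5\,\varepsilon_n(f). \tag{2}
$$
Take a code and a simulator with error $\epsilon$. Then $\Pr[\hat Z^n\ne Z^n]\le\epsilon$ and $\mathbb E\|p_{M|X^n}-p_{\tilde M|Y^nZ^n}\|_1\le2\epsilon$. Apply correlated sampling (Lemma 2 in Appendix A) to all these conditional p.m.f.'s. This gives random maps $A(x^n)$ and $S(y^n,z^n)$, independent of the inputs, such that $A(x^n)\sim p_{M|X^n=x^n}$ and $\Pr[A\ne S]\le2\epsilon$.

Using the original decoder shows that $\mathbb E\beta(A)\le\epsilon$. Keeping only the term $m=S$ in $\alpha$, and using $1-\mu^2\le2(1-\mu)$, gives $\mathbb E\alpha(A)\le4\epsilon$. This proves (2).

For $t>0$, let $\psi_t(s)=\sqrt{t^2+s^2}-t$.

**Claim 4.** *We have $\eta_{k+1}\ge\eta_k$. If $0<t\le1/4$ and $\eta_k\le t$, then some random labeling for $f$ has a violation vector $r$ with*
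$$
\eta_{k+1}-\eta_k\ge\mathbb E\,\psi_t(r_{XY}/18).
$$

*Proof.* Let $A$ attain $\eta_{k+1}$. Write $(x,y,z)$ for the first coordinate and $(x',y',z')$ for the other $k$. Let $\mu_x,\alpha_x,\beta_x$ be the quantities defined above for the encoder $A(x,\cdot)$. Then $\alpha_x+\beta_x\ge\eta_k$.

Put $\mu_{yz}=\sum_xp(x|y,z)\mu_x$, with $\mu_{yz}=0$ if $p(y,z)=0$. By independence of the coordinates, $\mu_{yz}(\cdot|y',z')$ is the law of $A$ given $(y,y',z,z')$. For a function $g$ of $(m,y',z')$, write
$$
\langle g\rangle=\sum_{m,y',z'}p(y',z')\,g(m,y',z').
$$
In this notation $\alpha_x=\langle\mu_x(1-\mu_x)\rangle$. Whenever an edge $e=(x,y)$ appears below, $z$ denotes $f(e)$.

*The increase in the potential.* Let $\gamma_e=\langle(\mu_x-\mu_{yz})^2\rangle$. Since $\mu_{YZ}$ is the conditional expectation of $\mu_X$ given $(Y,Z)$,
$$
\alpha(A)=\mathbb E\alpha_X+\mathbb E\gamma_{XY}. \tag{3}
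$$

Let $\Omega$ be the set of pairs $(m,y')$. Define vectors on $\Omega$ by
$$
h_x=\max_{z'}p(y',z')\mu_x,\qquad h_{yz}=\max_{z'}p(y',z')\mu_{yz}.
$$
Then $\|h_x\|_1=1-\beta_x$ and $h_{yz}\le\sum_xp(x|y,z)h_x$. For each $y$, partition $\Omega$ into $\Omega_{y0},\Omega_{y1}$ according to which $z$ maximizes $p(y,z)h_{yz}$. Let $\kappa_e$ be the sum of $h_x$ over $\Omega\setminus\Omega_{yz}$. We get
$$
1-\beta(A)=\sum_{y,z}p(y,z)\sum_{\Omega_{yz}}h_{yz}\ \le\ 1-\mathbb E\beta_X-\mathbb E\kappa_{XY}. \tag{4}
$$

Set $d_e=(\alpha_x+\beta_x-\eta_k)+\gamma_e+\kappa_e$, a sum of three nonnegative terms. By (3) and (4),
$$
\eta_{k+1}-\eta_k\ge\mathbb E\,d_{XY}\ge0. \tag{5}
$$

*Extracting a labeling.* Let $\Theta(s)=3s^2-2s^3$, so that $\Theta'(s)=6s(1-s)$. For $s,s'\in[0,1]$,
$$
\Theta(s)\le\tfrac98s,\qquad|\Theta(s)-s|\le s(1-s),\qquad|\Theta(s)-\Theta(s')|\le6|s-s'|\big(s(1-s)+|s-s'|\big). \tag{6}
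$$
Define vectors on $\Omega$ by
$$
u_x=\max_{z'}p(y',z')\Theta(\mu_x),\qquad u_{yz}=\mathbf 1_{\Omega_{yz}}\max_{z'}p(y',z')\Theta(\mu_{yz}).
$$
A difference of two maxima is at most the sum of the absolute differences. So the second inequality in (6) gives
$$
\|u_x\|_1\ge1-\beta_x-\alpha_x\ge1-t-d_e.
$$
Now use the first inequality in (6) outside $\Omega_{yz}$, and the third inside it:
$$
\begin{aligned}
\|u_x-u_{yz}\|_1&\le\tfrac98\kappa_e+6\gamma_e+6\big\langle|\mu_x-\mu_{yz}|\,\mu_x(1-\mu_x)\big\rangle\\
&\overset{(a)}\le\tfrac98\kappa_e+6\gamma_e+3\sqrt{\gamma_e\alpha_x}\\
&\overset{(b)}\le9\sqrt{d_e(t+d_e)}.
\end{aligned}
$$
Step (a) uses Cauchy–Schwarz and $s^2(1-s)^2\le s(1-s)/4$. Step (b) uses $\gamma_e+\kappa_e\le d_e$ and $\alpha_x\le t+d_e$.

Apply Lemma 2 to all the vectors $u_x$ and $u_{yz}$. The result is a random labeling, because $u_{y0}$ and $u_{y1}$ have disjoint supports. If $d_e\le1/4$, then $\|u_x\|_1\ge1/2$, and so
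$$
r_e\le18\sqrt{d_e(t+d_e)}.
$$
If $d_e>1/4$, the same bound holds because $r_e\le1$. Hence $(r_e/18)^2\le(t+d_e)^2-t^2$, that is, $d_e\ge\psi_t(r_e/18)$. The claim now follows from (5). ∎

To finish the converse, we may assume $\rho_n>0$. Let $t=\min\{1/4,\ \rho_n/3168\}$ and
$$
\Psi(q)=\mathbb E\,\psi_t(q_{XY}/1584).
$$
The map $w\mapsto\sqrt{t^2+w}-t$ is concave and vanishes at zero, so it is subadditive. Therefore $(\sum_is_i^2)^{1/2}\le t+\sum_i\psi_t(s_i)$ for all $s_1,\dots,s_n$. Taking $s_i=q_{X_iY_i}/1584$ and averaging gives
$$
n\min_{\mathcal Q}\Psi\ \ge\ \rho_n/1584-t\ \ge\ t. \tag{7}
$$

Choose $f$ by Claim 3(a) for this $\Psi$, and suppose that $\eta_n<t$. Then Claim 4 applies for every $k<n$. Since $1584=18\cdot88$, it gives
$$
\eta_{k+1}-\eta_k\ge\Psi(88r)\ge\min_{\mathcal Q}\Psi .
$$
Summing over $k$ and using (7), we obtain $\eta_n\ge t$, a contradiction. So $\eta_n\ge t$, and (2) gives $\varepsilon_n(f)\ge t/5\ge\min\{1,\rho_n\}/16000$. ∎

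## IV. Proof of Theorem 2

**Achievability:** The code must now be correct on every edge. Alice will therefore announce a forest that contains all the edges at her input.

Let $q\in\mathcal Q^*$ attain $\tau$. If $C$ is a cycle through $y$, then no strong forest contains the whole path $C-y$. Hence
$$
q(C-y)\ge1\quad\text{for every cycle }C\text{ and every }y\in\mathcal Y\text{ on }C. \tag{8}
$$

Take $F_\omega$ and $P_v$ from Claim 2. For each $\omega$, choose a root in every component of $F_\omega$, including isolated vertices. Let $D(v)$ be the distance from $v$ to its root when edge $e$ has length $q_e$. For integers $j\ge0$, let
$$
W_j=\{v:|4D(v)-j|<1\},\qquad \chi_j(v)=\mathbf 1_{W_j}(v)\cos\big(2\pi D(v)-j\pi/2\big).
$$
The vector $(\chi_j(v))_j$ is nonnegative and has Euclidean norm one. As a function of $D(v)$ it moves at speed $2\pi$. So for $e=(x,y)\in F_\omega$,
$$
\sum_j\chi_j(x)\chi_j(y)\ge1-2\pi^2q_e^2. \tag{9}
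$$

Let $P'_v$ be the law of the triple $(\omega,j,B)$ obtained as follows. Draw $\omega\sim P_v$, draw $j$ with probability $\chi_j(v)^2$, and let $B$ be the component containing $v$ in the subforest of $F_\omega$ induced by $W_j$. If both ends of an edge of $F_\omega$ lie in $W_j$, they lie in the same component. Thus (1) and (9) give, for every edge $e=(x,y)$,
$$
\big\|\sqrt{P'_x}-\sqrt{P'_y}\big\|_2^2=2\big(1-\mathrm{BC}(P'_x,P'_y)\big)\le13\pi^2q_e^2\le129\,q_e^2. \tag{10}
$$

Let $\bar B$ be the set of all edges of $G$ whose end in $\mathcal X$ belongs to the tree $B$. We show that $\bar B$ is a forest. A path in $B$ goes up by less than $1/2$ and then down by less than $1/2$, so its length is less than $1$. A cycle in $\bar B$ would contain an edge $(x,y)$ that is not an edge of $B$. Let $(x',y)$ be its other edge at $y$.

- If $y\notin B$, the path in $B$ from $x$ to $x'$, together with $y$, forms a cycle that violates (8).
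- If $y\in B$, the path in $B$ from $x$ to $y$, together with $(x,y)$, forms a cycle that violates (8).

Alice draws $V=(\omega,j,B)\sim P'_X$ and sends it along with the table for $\bar B$. Call the whole message $U$. Since $(X,Y)\in\bar B$ always, Claim 1 shows that Bob's output has law $p_{Z|XY}$ for every value of $V$. It also shows that the table is independent of $X$ given $(V,Y,Z)$. Hence
$$
I(U;X|Y,Z)=I(V;X|Y,Z)\le I(V;X,Z|Y)=I(V;X|Y). \tag{11}
$$

It remains to bound $I(V;X|Y)$. Let $\bar P_y=\sum_xp(x|y)P'_x$ and $h_{xy}=\|\sqrt{P'_x}-\sqrt{\bar P_y}\|_2^2\le2$. For a nonnegative random variable $\xi$ and any constant $c$,
$$
\mathbb E\big(\xi-\sqrt{\mathbb E\xi^2}\big)^2=2\mathbb E\xi^2-2\,\mathbb E\xi\,\sqrt{\mathbb E\xi^2}\le2\,\mathrm{Var}\,\xi\le2\,\mathbb E(\xi-c)^2.
$$
Apply this, given $Y=y$, to each coordinate of $\sqrt{P'_X}$, with $c$ the same coordinate of $\sqrt{P'_y}$. By (10), $\mathbb Eh_{XY}\le258\tau$.

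Since $P'_x\le\bar P_y/p(x|y)$, Lemma 3 in Appendix A gives
$$
I(V;X|Y)\le\mathbb E\Big[h_{XY}\Big(3+\ln\frac1{p(X|Y)}\Big)\Big].
$$
The right side is at most $258\tau(3+\ln(1/\delta))$. If $\tau>0$, we can also use
$$
\ln\frac1{p(x|y)}\le\ln\frac{|\mathcal X|}\tau+\frac{\tau}{|\mathcal X|\,p(x|y)},\qquad \mathbb E\frac1{p(X|Y)}\le|\mathcal X|.
$$
These bound it by $258\tau(3+\ln(|\mathcal X|/\tau))+2\tau$. Together with (11) and Lemma 1, this proves the upper bound.

**Converse:** Choose $f$ by Claim 3(b) with $\Psi(q)=\mathbb Eq_{XY}^2$, and let $U$ attain the minimum in Lemma 1. Put $u_x=p_{U|X=x}$ and $u_{yz}=p_{U|Y=y,Z=z}$, with $u_{yz}=0$ when $p(y,z)=0$.

Since $Z=f(X,Y)$ and $Z-(U,Y)-X$, the output $Z$ is a function of $(U,Y)$. So for each $y$ the vectors $u_{yz}$ have disjoint supports. Likewise, $u_x$ and $u_{x'}$ have disjoint supports whenever $f(x,y)\ne f(x',y)$ for a common neighbour $y$. Lemma 2 therefore gives a random proper labeling with $r_{xy}\le\|u_x-u_{y,f(x,y)}\|_1$. By Pinsker's inequality,
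$$
L(f)=\mathbb E\,D_{KL}(u_X\|u_{YZ})\ge\tfrac12\mathbb E\,r_{XY}^2\ge\frac{\tau}{2\cdot89^2}\ge\frac\tau{16000}.\qquad\blacksquare
$$

## Appendix A. Preliminaries

We record two standard facts. The first is correlated sampling [19], [20].

**Lemma 2.** *Consider a finite indexed family of nonnegative vectors on a finite set $\Omega$. They can be given jointly distributed labels with the following properties. The label of $u\ne0$ has law $u/\|u\|_1$, and it differs from the label of any $u'$ with probability at most $\|u-u'\|_1/\|u\|_1$. Distinct members with disjoint supports always have distinct labels.*

*Proof.* Draw i.i.d. uniform points $(\omega,s)$ from $\Omega\times(0,K)$, where $K$ exceeds every entry. Label $u\ne0$ by the first coordinate of the first point with $s<u(\omega)$. Give each zero vector its own label outside $\Omega$. The first point below $\max(u,u')$ lies below both vectors, except with probability $\|u-u'\|_1/\|\max(u,u')\|_1$. ∎

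**Lemma 3.** *If p.m.f.'s $P,Q$ satisfy $P\le KQ$, then $D_{KL}(P\|Q)\le(3+\ln K)\|\sqrt P-\sqrt Q\|_2^2$.*

*Proof.* Let $s=\sqrt{P/Q}$ and $g(s)=2s^2\ln s-s^2+1$. Then $D_{KL}(P\|Q)=\sum Q\,g(s)$. We use $\ln s\le s-1$. For $s\le1$, it gives $g(s)\le(2s+1)(s-1)^2\le3(s-1)^2$. For $s\ge1$, it gives
$$
g(s)-2(s-1)^2\ln s=2(2s-1)\ln s-s^2+1\le3(s-1)^2.
$$
Finally, $2\ln s\le\ln K$ and $K\ge1$. ∎

## Appendix B. Details Omitted from Section II

*Proof of Lemma 1.* Using an admissible $U$ independently in each coordinate achieves leakage $I(U;X|Y,Z)$ with exact correctness.

Conversely, take a code as in Definition 3. By continuity of entropy,
$$
H(X^n|Y^n,\hat Z^n)\ge nH(X|Y,Z)-n\epsilon',
$$
where $\epsilon'\to0$ as $\epsilon\to0$, uniformly in $n$.

Let $J$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Put $U'=(J,M,(Y_i)_{i\ne J})$, and identify $(X_J,Y_J)$ with $(X,Y)$. Then $U'-X-Y$ and $\hat Z_J-(U',Y)-X$. Also,
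$$
H(X^n|M,Y^n,\hat Z^n)=H(X^n|M,Y^n)\le nH(X|U',Y).
$$

From $U'$, generate a table $U\in\mathcal Z^{\mathcal Y}$ whose entry $U_y$ is a sample of the decoder's $J$th output when $Y_J$ is set to $y$. Then $U-X-Y$ and $H(X|U,Y)\ge H(X|U',Y)$. The law of $(X,Y,U_Y)$ is within $\epsilon$ of $p_{XYZ}$, and
$$
H(X|Y,Z)-H(X|U,Y)\le\lambda+\epsilon+\epsilon'.
$$

The channels from $\mathcal X$ to $\mathcal Z^{\mathcal Y}$ form a compact set. Take a limit point as $\epsilon\to0$ and $\lambda\to L$. In the limit, $Z=U_Y$ has the required law, and $I(U;X|Y,Z)=H(X|Y,Z)-H(X|U,Y)\le L$. ∎

## Appendix C. Details Omitted from Section III

*Proof of Claim 2.* We first show that $G$ can be built from the empty graph by three operations:

1. Add an isolated vertex.
2. Add a new vertex joined by one edge to an old vertex.
3. Add an *ear*: a path of new edges with total $q$-length at least $1/3$, whose interior vertices are new and whose ends are old. The two ends may coincide.

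It suffices to undo one operation in any nonempty subgraph. This is immediate if some vertex has degree at most one. Otherwise, take a component $H$. If $H$ is a cycle, then $q(H)\ge1$, so $H$ is an ear attached to one of its vertices.

In the remaining case, let $H$ have $k$ vertices of degree at least three. They divide $H$ into $m\ge3k/2$ paths whose interior vertices have degree two. Every forest omits at least $m-k+1>m/3$ edges of $H$. So $q(H)>m/3$, and one of these paths is an ear.

Let $\omega$ consist of one independent uniform sign for each ear. Following the construction of $G$, we build $F_\omega$ and numbers $\phi_\omega(v)\ge0$ with $\mathbb E\phi_\omega(v)^2=1$. In operation 1, set $\phi=1$ at the new vertex. In operation 2, put the edge in $F_\omega$ and copy $\phi$ from the old vertex.

Consider an ear $v_0,\dots,v_l$ with sign $\sigma$. Let $s_i\in[0,1]$ be the fraction of its $q$-length that lies between $v_0$ and $v_i$. The edge $e=v_{i-1}v_i$ has $s_i-s_{i-1}\le3q_e$. Put
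$$
g(s)=\cos\pi s+\sigma\sin\pi s .
$$
Then $g(0)=1$, $g(1)=-1$, the function $g$ has exactly one zero in $[0,1]$, and $\mathbb E_\sigma[g(s)g(s')]=\cos\pi(s-s')$. Set
$$
\phi(v_i)=\begin{cases}g(s_i)\,\phi(v_0),&g(s_i)>0,\\ |g(s_i)|\,\phi(v_l),&g(s_i)\le0.\end{cases}
$$
This agrees with the old values at both ends. Add all edges of the ear to $F_\omega$, except the unique one with $g(s_{i-1})>0\ge g(s_i)$. No cycle is created.

The values $\phi(v_0),\phi(v_l)$ are independent of $\sigma$ and have second moment one. Hence $\mathbb E\phi(v_i)^2=1$. For $e=v_{i-1}v_i$,
$$
\mathbb E\big[\phi(v_{i-1})\phi(v_i)\mathbf 1_{e\in F_\omega}\big]=\mathbb E\max\{g(s_{i-1})g(s_i),0\}\ge\cos\pi(s_i-s_{i-1})\ge1-\tfrac92\pi^2q_e^2.
$$
For an edge added in operation 2, the corresponding expectation is one. So $P_v(\omega)=\Pr[\omega]\,\phi_\omega(v)^2$ satisfies (1). ∎

*Proof of Claim 3.* We first prove linear versions of both parts. Fix $\theta\in\mathbb R_+^E$. Let $T$ be the maximum-weight spanning forest found by the greedy algorithm, and let $N=E\setminus T$. Then $\theta(N)=\min_{q\in\mathcal Q}\theta\cdot q$.

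*Linear version of (a).* Let $f$ be $0$ on $T$, and let its values on $N$ be independent uniform bits. Put $c_e=1$ if $f(e)=1$, and $c_e=-11$ otherwise. A *cut* is the set of edges whose ends differ under a two-colouring of the vertices. Let
$$
\Sigma(f)=\max_{\text{cuts }C}\ \sum_{e\in C}\theta_ec_e .
$$

Take any labeling $(a,b)$ for $f$, and let $D$ be its set of violated edges. Colour the labels independently and uniformly with two colours. Give $x$ the colour of $a(x)$, and give $y$ the colour of $b(y,0)$. An edge outside $D$ is never cut if $f(e)=0$. It is cut with probability $1/2$ if $f(e)=1$, because $b(y,1)\ne b(y,0)$. Therefore
$$
\Sigma(f)\ge\tfrac12\theta(f^{-1}(1))-11\,\theta(D). \tag{12}
$$

Next we show that
$$
\mathbb E\,\Sigma(f)\le\theta(N)/8. \tag{13}
$$
For $w\ge0$, let
$$
H_w=\{e:\theta_e>w\},\qquad k=|N\cap H_w|,\qquad \Sigma_w=\max_C\sum_{e\in C\cap H_w}c_e.
$$
By the greedy construction, the ends of each edge of $N\cap H_w$ are joined by a path in $T\cap H_w$. For $e\in T\cap H_w$, let $N_e$ be the set of edges of $N\cap H_w$ whose path uses $e$.

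There are at most $4k$ distinct nonempty sets $N_e$. Indeed, the union of the $k$ paths is a forest whose leaves are among their at most $2k$ ends. It thus has at most $2k$ vertices of degree three or more. These vertices and the ends divide it into at most $4k$ segments, and $N_e$ is constant on each segment.

A cut $C$ meets every cycle in an even number of edges. Hence $C\cap N\cap H_w$ is the symmetric difference of the sets $N_e$ over $e\in C\cap T\cap H_w$. After cancelling repetitions, it is the symmetric difference $N_{\mathcal J}$ of a collection $\mathcal J$ of distinct nonempty sets, with $|\mathcal J|\le|C\cap T\cap H_w|$. Since $c_e=-11$ on $T$,
$$
\Sigma_w\le\max_{\mathcal J}\Big(\sum_{e\in N_{\mathcal J}}c_e-11|\mathcal J|\Big).
$$
For $e\in N$ we have $\mathbb E(3/2)^{c_e}=\frac34+\frac12(2/3)^{11}<1$. By independence,
$$
\mathbb E(3/2)^{\Sigma_w}\le\sum_{\mathcal J}(2/3)^{11|\mathcal J|}\le\big(1+(2/3)^{11}\big)^{4k}.
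$$
Jensen's inequality now gives $\mathbb E\Sigma_w\le4k(2/3)^{11}/\ln(3/2)\le k/8$. Since $\Sigma(f)\le\int_0^\infty\Sigma_w\,dw$ and $\int_0^\infty|N\cap H_w|\,dw=\theta(N)$, inequality (13) follows.

We have $\mathbb E\,\theta(f^{-1}(1))=\theta(N)/2$. By (13), some $f$ satisfies $\frac12\theta(f^{-1}(1))-\Sigma(f)\ge\theta(N)/8$. For this $f$, (12) shows that every labeling has
$$
\theta(D)\ge\theta(N)/88. \tag{14}
$$

*Linear version of (b).* Let $m^*=\min_{q\in\mathcal Q^*}\theta\cdot q$. We find a function for which every proper labeling has $\theta(D)\ge m^*/89$. If $\theta(N)\ge88m^*/89$, the function in (14) works.

Otherwise, put $f(x,y)=0$ on $T$ and $f(x,y)=x$ on $N$, where $0$ is treated as a symbol outside $\mathcal X$. We show that $T\setminus D$ is a strong forest for every proper labeling.

If it were not, two distinct neighbours $x,x'$ of some $y$ would be joined by a path in $T\setminus D$ that avoids $y$. All edges of this path have value $0$ and none is violated, so $a(x)=a(x')$. But $T$ is a forest, so at least one of $(x,y),(x',y)$ lies in $N$. Then $f(x,y)\ne f(x',y)$, which contradicts properness.

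Consequently $m^*\le\theta(N)+\theta(D)$, and so $\theta(D)\ge m^*/89$.

*From linear to convex.* For (a), let $q^\circ$ minimize $\Psi$ on $\mathcal Q$, and take $\theta=\nabla\Psi(q^\circ)\ge0$. Then $q^\circ$ also minimizes $\theta\cdot q$ on $\mathcal Q$. Choose $f$ as in (14). Averaging (14) over a random labeling gives $\theta\cdot88r\ge\theta\cdot q^\circ$. By convexity,
$$
\Psi(88r)\ge\Psi(q^\circ)+\theta\cdot(88r-q^\circ)\ge\Psi(q^\circ).
$$
The same argument, with $\mathcal Q^*$, the constant $89$, and the linear version of (b), proves (b). ∎

## Appendix D. Proof of Theorem 3

**Achievability:** Let a finite $U_0$ attain $R_0$. Apply Lemma 1 to the randomized function $p_{U_0|XY}$. This gives $U$ with $U-X-Y$, $U_0-(U,Y)-X$, and $I(U;X|Y,U_0)\le L^*$.

Generate $Z$ from $(U_0,Y)$ according to $p_{Z|U_0Y}$, using fresh randomness. Then $(X,Y,Z)$ has the required law, and $Z-(U,Y)-X$. Hence
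$$
R_{NS}\le I(X,Z;U|Y)\le I(X,Z;U_0|Y)+I(X,Z;U|Y,U_0)=R_0+I(X;U|Y,U_0)\le R_0+L^*.
$$

**Converse:** Let $Z=f(X,Y)$ be the deterministic function from Theorem 2. Taking $U=Z$ shows that $R_0\le H(Z|Y)$. For every $U$ admissible for $R_{NS}$, the output $Z$ is a function of $(U,Y)$. By Lemma 1,
$$
I(X,Z;U|Y)=H(Z|Y)+I(X;U|Y,Z)\ge R_0+L(f)\ge R_0+\frac{\tau}{16000}.\qquad\blacksquare
$$
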